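# Standardizing the Outputs Reverses the Regret Ranking of EI and E³I on High-Dimensional Spheres with Long Length Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization is commonly run with a budget $T$ proportional to the dimension $d$, and with the outputs standardized at every step. We analyze this regime for expected improvement (EI) and for exploration enhanced expected improvement (E³I) with a fixed number of samples. The objective is drawn from a squared exponential, rational quadratic or Matérn ($\nu>2$) prior on the unit sphere and is observed with Gaussian noise. The length scale and nugget are held at their true values, the search starts from $d+1$ random points, and $d$ is large. For length scales above a constant independent of $d$, we prove three results. With the true kernel magnitude, E³I has Bayesian cumulative regret $O(d\sqrt{T\log(1+T/d)})$ for $d\le T\le e^{cd}$, which is optimal up to the logarithm. With the true magnitude, EI stays a fixed fraction below the optimum throughout any budget linear in $d$. With standardized outputs, EI comes within a fraction $\epsilon$ of the optimum in $O(d\epsilon^{-10})$ evaluations. Finally, at every length scale, standardized E³I has asymptotically at least the cumulative regret of random search when $d\ll T\ll d^2$.

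## 1 Introduction

Bayesian optimization is used when each evaluation of a function is costly. It fits a Gaussian process to the data and chooses the next input by maximizing an acquisition function. The best known choice is *expected improvement* (EI) [9], which is often thought to explore too little. Berk et al. [1] proposed to remedy this by measuring improvement over the maxima of posterior samples. They called the result *exploration enhanced expected improvement* (E³I).

Their experiments follow a familiar protocol. They draw $d+1$ random points, run for $20d$ iterations, and standardize the observed values in order to give the kernel the right magnitude. They also report that the advantage of E³I grows with the dimension. The regret bounds that we know of for these methods say nothing about this protocol. They are vacuous when the budget is proportional to $d$, and they do not model standardization.

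We show that the raised incumbent does bring a large advantage in high dimensions, and that standardization reverses it. We measure performance by the relative regret, which is the cumulative regret divided by that of uniform random search. For a Gaussian process objective on the unit sphere, a budget $T=\lambda d$ and $d\to\infty$, our bounds are as follows.

| | True kernel magnitude | Standardized outputs |
|---|---|---|
| **EI** | at least $c>0$ for every $\lambda$ (Theorem 12) | $O(\lambda^{-1/10})$ (Theorem 13) |
| **E³I** | $O(\sqrt{\log\lambda/\lambda})$ (Theorem 7) | at least $1-o(1)$ as $\lambda\to\infty$ (Theorem 9) |

The lower right entry holds at every length scale. The other three require the length scale to exceed a constant independent of $d$. In that range no algorithm improves on the order $\lambda^{-1/2}$ (Theorem 8). Throughout, the length scale and nugget are known and fixed.

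One mechanism explains all four entries. Each acquisition function acts as an upper confidence bound $\mu+\beta\sigma$ with a data-dependent coefficient $\beta$, and the useful order of $\beta$ is $\sqrt d$. EI falls short of this order, while the Thompson maxima in E³I supply it. Standardization supplies it too. A successful search produces values of order $\sqrt d$, so their standard deviation overestimates the kernel magnitude by that factor. Either device is enough alone. When both are used, the factors multiply and the search stops exploiting.

Section 2 defines the model. Section 3 reviews earlier results and treats E³I, and Section 4 treats EI.

## 2 Bayesian Optimization and Expected Improvement

### 2.1 Bayesian Optimization

The input space $\mathcal X$ is the unit sphere in $\mathbb R^d$. The objective $f$ has maximum $f^*$ at $x^*\in\mathcal X$. We observe $y_n=f(x_n)+\xi_n$, with independent noise $\xi_n\sim\mathcal N(0,\eta^2)$, and write $D_n$ for the first $n$ input-output pairs. The first $n_0=d+1$ inputs are independent and uniform. The Bayesian cumulative regret and the relative regret are

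$$R_T=\sum_{n=1}^T\mathbb E[f^*-f(x_n)],\qquad \bar R_T=\frac{R_T}{T\,\mathbb Ef^*}.$$

Uniform random search has $\bar R_T=1$.

### 2.2 Gaussian Process

We assume that $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$, with

$$k(x,x')=\int\exp\Big(-\frac{w|x-x'|^2}{2\ell^2}\Big)\,\pi(dw).$$

Here $\pi$ is a probability measure on $(0,\infty)$ with mean one and a finite moment of some order above two. Up to the normalization of $\ell$, this covers the squared exponential kernel, the rational quadratic kernels, and the Matérn kernels with $\nu>2$.

The length scale $\ell$ does not depend on $d$. Distances in the unit cube are of order $\sqrt d$, so this is the analogue of the $\sqrt d$ scaling of length scales recommended by Hvarfner et al. [6]. For large $\ell$, the spread of $f$ over $\mathcal X$ is about $1/\ell$. We therefore write $\eta=\vartheta/\ell$, where the noise-to-signal ratio $\vartheta>0$ is arbitrary and fixed.

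Let $\mu_n$, $k_n$ and $\sigma_n$ be the posterior mean, covariance and standard deviation given $D_n$. In the usual notation, $\mu_n(x)=\mathbf k(x)^\top(\mathbf K+\eta^2\mathbf I)^{-1}\mathbf y$. We compare two surrogates of the form $\mathcal{GP}(m_n,s_n^2k_n)$.

**True magnitude.** This is the posterior itself, with $m_n=\mu_n$ and $s_n=1$.

**Standardized outputs.** Let $\bar y_n$ and $s_n$ be the mean and standard deviation of $y_1,\dots,y_n$. We apply the same formulas, with the same nugget $\eta^2$, to the values $(y_i-\bar y_n)/s_n$ and transform back. This gives the covariance $s_n^2k_n$ and the mean

$$m_n(x)=\tilde\mu_n(x):=\bar y_n+\mathbf k(x)^\top(\mathbf K+\eta^2\mathbf I)^{-1}(\mathbf y-\bar y_n\mathbf 1).$$

### 2.3 Acquisition Functions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\tau(z)=z\Phi(z)+\phi(z)$. For a standard normal $Z$, define $\mathrm{EI}(a,b)=\mathbb E(a+bZ)_+=b\,\tau(a/b)$. This function is convex and increasing in each argument. The next input $x_{n+1}$ maximizes one of

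$$\alpha^{EI}(x)=\mathrm{EI}\big(m_n(x)-y_n^+,\,s_n\sigma_n(x)\big),\qquad \alpha^{E^3I}(x)=\frac1M\sum_{j=1}^M\mathrm{EI}\big(m_n(x)-g_j^*,\,s_n\sigma_n(x)\big).$$

Here $y_n^+=\max_{i\le n}y_i$, and $g_1^*,\dots,g_M^*$ are the maxima of fresh independent draws from the surrogate. The number $M\ge1$ is fixed. Sampling and maximization are exact, with ties broken measurably.

Writing $z_-=\max(-z,0)$, we will use the elementary bounds

$$ce^{-t^2}\le\tau(-t)\le e^{-t^2/2}\quad(t\ge0),\qquad z_-\le\phi(z)/\Phi(z)\le1+z_-.\tag{1}$$

## 3 Convergence of E³I

Berk et al. [1] stated a sublinear regret bound for E³I. Takeno et al. [13] pointed out an error in its proof and established a Bayesian bound $O(\sqrt{T\Gamma_T\,d\log T})$ for $M=1$, where $\Gamma_T$ is the maximum information gain of Srinivas et al. [12]. Wang et al. [16] study noisy EI with several incumbents. Iwazaki [7], Takeno and Iwazaki [14] and Zheng [20] obtain rates near $\sqrt T$ for other acquisition functions by localizing the information gain around the maximizer. We use this idea as well. Their results treat $d$ as fixed.

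Bounds through $\Gamma_T$ cannot reach our regime. For fixed $q$ and large $d$, the sphere contains $d^q$ points whose inner products are at most $d^{-1/3}$ in absolute value. The component of $f$ of degree $3q+3$ is nearly independent across these points. Hence $\Gamma_T$ is of order $T$ for every budget polynomial in $d$.

The rate $d\sqrt T$ is known for linear bandits on the sphere [10] and for smooth strongly concave objectives [11]. A local Bayesian method finds approximate stationary points at a cost polynomial in $d$ [18]. These results use algorithms built for their settings. Deliberate inflation of the variance in EI goes back to Bull [3] and to Wang and de Freitas [17]. Empirically, EI with standardized outputs and a fixed magnitude performs well in high dimensions [6], as do linear models on a sphere [4]. Wycoff [19] observes that Thompson sampling can ignore the posterior mean in the latter models. We know of no earlier regret analysis of standardization.

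### 3.1 Preliminaries

Constants $c,C$ depend only on $\pi$ and $\vartheta$, while $c_\ell,C_\ell$ may also depend on $\ell$. The threshold $\ell_0=\ell_0(\pi,\vartheta)$ is a sufficiently large constant. The dimension is large in terms of all fixed parameters, and "w.h.p." means with probability tending to one as $d\to\infty$. All $o(\cdot)$ terms are uniform in the step index. The standard Gaussian and random matrix inequalities that we use can be found in [2, 15].

**In all proofs we multiply $f$ and the observations by $\ell$.** This changes neither the inputs chosen nor $\bar R_T$. The noise then has standard deviation $\vartheta$, and the standardizing factor $s_n$ is $1/\ell$ times the standard deviation of the rescaled observations.

We write $\partial$ for derivatives in $\mathbb R^d$ and $\nabla$ for the gradient along the sphere. We have $\operatorname{Var}f(x)=\ell^2$, and $\partial f(x)\sim\mathcal N(0,\mathbf I)$ is independent of $f(x)$. Second directional derivatives have standard deviation at most $C/\ell$. Thus

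$$\operatorname{sd}\big(f(x)-f(z)\big)\le|x-z|,\qquad \operatorname{sd}\big(f(x)-f(z)-\langle\partial f(z),x-z\rangle\big)\le C|x-z|^2/\ell.\tag{2}$$

Expanding the kernel on $\mathcal X$ gives $f=\sum_{p\ge0}f_p$, where $f_p(x)=\gamma_p\langle G_p,x^{\otimes p}\rangle$ and the $G_p$ are independent standard Gaussian tensors. The coefficients $\gamma_p>0$ do not depend on $d$, and $\sum_p p\gamma_p^2=1$. The Sudakov–Fernique inequality gives $\gamma_1\mathbb E|G_1|\le\mathbb Ef^*\le\sqrt d$. We write $\mathbb E_n$ for expectation given $D_n$, and $v_n=\sigma_n(x_{n+1})$.

Our first lemma is an analogue of the known link between probability of improvement and confidence bounds [8].

**Lemma 1.** *Suppose that $x_{n+1}$ maximizes $\sum_j\mathrm{EI}(m_n(x)-u_j,s_n\sigma_n(x))$. Then it maximizes $m_n+\beta\sigma_n$, where*

$$\beta=s_n\frac{\sum_j\phi(z_j)}{\sum_j\Phi(z_j)},\qquad z_j=\frac{m_n(x_{n+1})-u_j}{s_nv_n}.$$

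*Proof.* The sum is a convex function of the pair $(m_n(x),\sigma_n(x))$. Its gradient at the chosen pair is a positive multiple of $(1,\beta)$. A point with larger $m_n+\beta\sigma_n$ would therefore have a larger sum. $\square$

**Lemma 2.** *Fix $x_1,\dots,x_T$, and let $J$ consist of $p$ linear functionals of $f$. Put $w_n=v_n^2-\operatorname{Var}(f(x_{n+1})\mid y_1,\dots,y_n,J)\ge0$. Then $\sum_{n<T}w_n\le C_\ell\,p\log(1+T/p)$.*

*Proof.* By the chain rule for mutual information,

$$2I(J;\mathbf y)=\sum_{n<T}\log\frac{v_n^2+\vartheta^2}{v_n^2-w_n+\vartheta^2}\ge\sum_{n<T}\frac{w_n}{\ell^2+\vartheta^2}.$$

The process $f-\mathbb E[f\mid J]$ is independent of $J$, so conditioning on it can only increase this information. What remains is a linear model with at most $p$ standard normal coefficients and features of norm at most $\ell$. Hence $2I(J;\mathbf y)\le p\log(1+T\ell^2/(p\vartheta^2))$. $\square$

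Lemma 2 concerns covariances only. It holds for every realized sequence of inputs and for all $J$ simultaneously.

**Lemma 3.** *Let $h\in C^2(\mathcal X)$ satisfy $|h''+h|\le\omega$ along every unit-speed great circle, and let it have maximum $h^*$ at $z^*$. For every $z\in\mathcal X$,*

$$\tfrac12(h^*-\omega)|z-z^*|^2\le h^*-h(z)\le\tfrac12(h^*+\omega)|z-z^*|^2,$$

$$|\nabla h(z)|^2\le2(h^*+\omega)(h^*-h(z)).$$

*If $h(z)>\omega$, then also $|\nabla h(z)|^2\ge2(h(z)-\omega)(h^*-h(z))$.*

*Proof.* For a unit tangent vector $u$ at $z$ and $\theta\in[0,\pi]$, variation of constants gives

$$\big|h(z\cos\theta+u\sin\theta)-h(z)\cos\theta-\langle\nabla h(z),u\rangle\sin\theta\big|\le\omega(1-\cos\theta).$$

Applying this at $z^*$ proves the first claim. Maximizing over $u$ and $\theta$ gives

$$\sqrt{(h(z)+\omega)^2+|\nabla h(z)|^2}-\omega\le h^*\le\sqrt{(h(z)-\omega)^2+|\nabla h(z)|^2}+\omega,$$

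which implies the other two. $\square$

Put $G=\partial f(0)$, $H=\sup_{|x|\le1}\|\partial^2f(x)\|$ and $W=|f(0)|+\frac32H$. Along a great circle with tangent $u$ we have $f''=u^\top\partial^2f\,u-\langle\partial f,x\rangle$. Taylor's formula therefore gives $|f(x)-\langle G,x\rangle|\le W$ and $|f''+f|\le W$ on $\mathcal X$.

**Lemma 4.** *For every $\ell$, $\mathbb EH\le C_\ell\sqrt d$. If $\ell\ge\ell_0$, then with probability at least $1-e^{-c_\ell d}$ we have $W\le C\sqrt d/\ell$, $f^*\in[0.9\sqrt d,1.1\sqrt d]$, and, for all $x\in\mathcal X$,*

$$\tfrac14\sqrt d\,|x-x^*|^2\le f^*-f(x)\le\sqrt d\,|x-x^*|^2,\qquad|\nabla f(x)|^2\le3\sqrt d\,(f^*-f(x)).\tag{3}$$

*Proof.* Write $f(x)=\ell F(x/\ell)$. The spectral measure of $F$ is the law of $\sqrt wZ$, with $w\sim\pi$ and $Z\sim\mathcal N(0,\mathbf I)$. Choose $a\in(0,1]$ with $\mathbb Ew^{2+a}<\infty$. For unit $u$, the increment of $u^\top\partial^2F\,u$ between $x$ and $x'$ has variance

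$$2\,\mathbb E\big[w^2\langle Z,u\rangle^4\big(1-\cos(\sqrt w\langle Z,x-x'\rangle)\big)\big]\le C|x-x'|^{2a}.$$

The process is also $C$-Lipschitz in $u$ in mean square. Dudley's bound gives $\mathbb EH\le C_\ell\sqrt d$, and $\mathbb EH\le C\sqrt d/\ell$ when $\ell\ge1$. The rest follows from Gaussian concentration for $H$, $f(0)$ and $|G|$, and from Lemma 3 with $\omega=W\le0.1\sqrt d$. $\square$

Let $\mu_n^*$ be the maximum of $\mu_n$ on $\mathcal X$, attained at $\hat x_n$.

**Lemma 5.** *Let $\ell>0$ and $T\le d^2$, and let any algorithm follow the initial design. W.h.p., for all $i\le T$ and $n_0\le n\le T$:*

*(a) $|y_i|\le2\sqrt d$, and on $\mathcal X$ we have $|\mu_n|\le2\sqrt d$, $\sigma_n\le2$ and $|\tilde\mu_n-\mu_n|=o(\sqrt d)$.*

*(b) The noise terms and $y_1,\dots,y_{n_0}$ are at most $\log d$ in absolute value. So is $f(z)-\mu_n(z)$ for every $z\in\{x_1,\dots,x_{n+1},\hat x_{n_0},\dots,\hat x_n\}$.*

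*Proof.* Part (b) is a union bound over polynomially many centered, conditionally Gaussian variables of bounded variance.

Gaussian concentration gives $\mathbb E(\sup_{\mathcal X}|f|-1.5\sqrt d)_+\to0$. This bounds $y_i$, and Doob's maximal inequality then bounds $\mu_n$.

The initial inputs are uniform, so $\mathbb E(\bar y_{n_0}-f_0)^2\to0$. Hence w.h.p. the posterior variance of the constant $f_0$ is $o(1)$ for all $n\ge n_0$. Since $\operatorname{Var}(f(x)-f_0)\le1$, we get $\sigma_n\le2$. Finally,

$$\tilde\mu_n(x)-\mu_n(x)=\bar y_n\operatorname{Cov}(f(x),f_0\mid D_n)/\gamma_0^2=o(\sqrt d).\qquad\square$$

### 3.2 E³I with the True Magnitude

We first bound the regret of one step by $\sqrt d$ times the posterior standard deviation. The proof of Theorem 7 depends on the constant being absolute, with no factor $\sqrt{\log T}$. Write $r_n=f^*-f(x_{n+1})$, and let $\|\cdot\|_2$ be the $L^2$ norm over all randomness.

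**Lemma 6.** *Let $\ell\ge\ell_0$, and run E³I with the true magnitude. For large $d$ and $n_0\le n\le e^d$,*

$$\|r_n\|_2\le22\sqrt d\,\|v_n\|_2+e^{-c_\ell d}.$$

*Proof.* Each posterior sample has the same unconditional law as $f$. Since $\sup|f|$ has fourth moment $O(d^2)$, events of exponentially small probability contribute at most $e^{-c_\ell d}$ to the norms below. We omit these contributions, and assume that $f$ and all samples satisfy (3).

*Step 1: the sampled maxima are not too high.* There is a set $\mathcal N\subset\mathcal X$, determined by $\hat x_n$ and containing it, such that every $x\in\mathcal X$ lies within $\max(|x-\hat x_n|/4,2^{-d})$ of $\mathcal N$. To build it, take an $(r/8)$-net of the cap of radius $r$ about $\hat x_n$ for each $r=2,1,\dots,2^{1-d}$. This uses at most $(d+2)17^d$ points.

Let $g$ be the first Thompson sample. Except with probability $e^{-d}$, we have $|g-\mu_n|\le3\sqrt d\,\sigma_n$ on $\mathcal N$. Let $x'\in\mathcal N$ be nearest to the maximizer of $g$. By (3),

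$$g^*-g(x')\le\tfrac14\big(g^*-g(\hat x_n)\big)+4^{-d}\sqrt d.$$

Rearranging and using $\mu_n(x')\le\mu_n(\hat x_n)$, we obtain

$$g^*\le\mu_n(x')+5\sqrt d\,\max\{\sigma_n(x'),\sigma_n(\hat x_n)\}+2\cdot4^{-d}\sqrt d.$$

Conditioning on the part of $f$ independent of $f(x)$ shows that $\sigma_n^2(x)\ge(\ell^{-2}+n/\vartheta^2)^{-1}$. Thus $\sigma_n\ge\ell e^{-d}$ for large $d$. It follows that some $x$ satisfies $g^*\le\mu_n(x)+6\sqrt d\,\sigma_n(x)$.

*Step 2: the chosen point.* Let $u=\min_jg_j^*$, and let $x$ be the point from Step 1. Then

$$v_n\,\tau\Big(\frac{\mu_n(x_{n+1})-u}{v_n}\Big)\ge\alpha^{E^3I}(x_{n+1})\ge\alpha^{E^3I}(x)\ge\frac{\sigma_n(x)}M\,\tau(-6\sqrt d).$$

Since $v_n/\sigma_n(x)\le e^d$, (1) gives $u-\mu_n(x_{n+1})\le9\sqrt d\,v_n$ for large $d$.

Given $D_n$, the variables $f^*$ and $g_j^*$ are independent and identically distributed. Hence $\mathbb E_n(f^*-u)_+^2\le M\operatorname{Var}(f^*\mid D_n)$. The Gaussian Poincaré inequality bounds this variance by $\mathbb E_n\sigma_n^2(x^*)$. Also $\|\mu_n(x_{n+1})-f(x_{n+1})\|_2=\|v_n\|_2$. Therefore

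$$\|r_n\|_2\le10\sqrt d\,\|v_n\|_2+\sqrt M\,\|\sigma_n(x^*)\|_2.\tag{4}$$

*Step 3: the variance at the optimum.* Let $F_n$ be the posterior distribution function of $f^*$, and put $N_j=\Phi^{-1}(F_n(g_j^*))$. Given $D_n$, each $N_j$ stochastically dominates a standard normal variable, so $\mathbb E_n\tau(-N_j)^2\le1$.

For all $x$ and $t$ we have $F_n(t)\le\Phi((t-\mu_n(x))/\sigma_n(x))$. Thus $\alpha^{E^3I}(x_{n+1})\le v_nM^{-1}\sum_j\tau(-N_j)$. The Jensen and Cauchy–Schwarz inequalities now give, for every $x$,

$$\mathrm{EI}\big(\mu_n(x)-\mathbb E_nf^*,\sigma_n(x)\big)\le\mathbb E_n\alpha^{E^3I}(x)\le\mathbb E_n\alpha^{E^3I}(x_{n+1})\le(\mathbb E_nv_n^2)^{1/2}.$$

Fix $A>0$. Separating the cases in which $\mathbb E_nf^*-\mu_n(x)$ is above or below $A\sigma_n(x)$, we get

$$\sigma_n(x)\le\frac{\mathbb E_nf^*-\mu_n(x)}A+\frac{(\mathbb E_nv_n^2)^{1/2}}{\tau(-A)}.\tag{5}$$

Let $g'$ be a further independent posterior sample, and put $r'=\max g'-g'(x_{n+1})$. This has the same law as $r_n$. By (3) and the triangle inequality through $x_{n+1}$, we have $\max g'-g'(x^*)\le8(r'+r_n)$. Averaging over $g'$ gives $\|\mathbb E_nf^*-\mu_n(x^*)\|_2\le16\|r_n\|_2$.

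Now use (5) at $x^*$ with $A=32\sqrt M$, and substitute into (4):

$$\|r_n\|_2\le\tfrac12\|r_n\|_2+\big(10\sqrt d+\sqrt M/\tau(-A)\big)\|v_n\|_2.$$

For large $d$ the last bracket is at most $11\sqrt d$. $\square$

**Theorem 7.** *Let $\ell\ge\ell_0$ and fix $M$. For large $d$ and $d\le T\le e^{c_\ell d}$, E³I with the true magnitude satisfies*

$$R_T\le C_\ell\,d\sqrt{T\log(1+T/d)},\qquad \bar R_T\le C_\ell\sqrt{\frac dT\log\Big(1+\frac Td\Big)}.$$

*Proof.* Apply Lemma 2 with $J=(f(z),\partial f(z))$ and use (2). Simultaneously for all $z\in\mathcal X$,

$$\sum_{n_0\le n<T}v_n^2\le C_\ell\,d\log(1+T/d)+\frac C{\ell^2}\sum_{n_0\le n<T}|x_{n+1}-z|^4.$$

Take $z=x^*$. Under (3), $|x_{n+1}-x^*|^4\le16r_n^2/d$. Put $Q=\sum_{n_0\le n<T}\mathbb Er_n^2$. Lemma 6 gives

$$Q\le C_\ell\,d^2\log(1+T/d)+CQ/\ell^2+1,$$

where the last term collects the exponentially small errors. For $\ell\ge\ell_0$ the middle term is at most $Q/2$, and can be moved to the left. Finally, $R_T\le n_0\sqrt d+\sqrt{TQ}$. $\square$

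This is the rate of a linear bandit, although the nonlinear part of $f$ cannot be neglected. At the maximizer of $f_1$ we have $|\nabla f|^2=(1-\gamma_1^2+o(1))d$ w.h.p. By (3), that point misses a fixed fraction of $f^*$.

The rate is optimal up to the logarithm, as we prove in Appendix A.

**Theorem 8.** *Let $\ell\ge\ell_0$. For large $d$ and $1\le T\le e^{c_\ell d}$, every algorithm has $\bar R_T\ge c\min(1,\sqrt{d/T})$.*

### 3.3 E³I with Standardized Outputs

**Theorem 9.** *Fix any $\ell>0$ and $M\ge1$. If $T/d\to\infty$ and $T/d^2\to0$, then E³I with standardized outputs has $\liminf_{d\to\infty}\bar R_T\ge1$. In particular, $\liminf_{\lambda\to\infty}\liminf_{d\to\infty}\bar R_{\lfloor\lambda d\rfloor}\ge1$.*

*Proof.* We must show that $\sum_{n\le T}\mathbb Ef(x_n)\le o(T\sqrt d)$. Events of vanishing probability can be ignored, because $\mathbb E\sup|f|^2=O(d)$. Fix a large constant $S$, and let $\mathcal I$ be the set of $n\in[n_0,T)$ with $s_n>S$.

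*Step 1: a small scale means small values.* Let $N$ be the last index in $[n_0,T)$ outside $\mathcal I$, or $n_0$ if there is none. Then $n_0(\bar y_N-\bar y_{n_0})^2\le N\ell^2S^2$. Since $T=o(d^2)$, Lemma 5 gives $\sum_{n\le N+1}f(x_n)=o(T\sqrt d)$.

All later steps belong to $\mathcal I$. It remains to show that $\mathbb E\sum_{n\in\mathcal I}|f(x_{n+1})|$ is an arbitrarily small multiple of $T\sqrt d$ when $S$ is large.

*Step 2: a large scale means nearly maximal variance.* A Thompson sample has the form $\tilde\mu_n+s_nh$, with $h\sim\mathcal{GP}(0,k_n)$. To bound $\max h$ from below, condition further on all $f_p$ with $p\ne2$, on the noise, and on the trace of $G_2$. By Jensen's inequality, this can only decrease the expected maximum of the centered process.

What remains is $\gamma_2x^\top\mathbf Qx$, where $\mathbf Q$ is standard Gaussian on a space of traceless symmetric matrices of dimension $(\frac12-o(1))d^2$. By symmetry of sign,

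$$\mathbb E_n\max h\ge\tfrac12\gamma_2\,\mathbb E\|\mathbf Q\|\ge\frac{\gamma_2\,\mathbb E\|\mathbf Q\|_F}{2\sqrt d}\ge\frac{\gamma_2\sqrt d}3.$$

By concentration, w.h.p. all $MT$ samples have $\max h\ge\gamma_2\sqrt d/4$. The range of $\tilde\mu_n$ has length at most $5\sqrt d$. For $n\in\mathcal I$ and large $S$, every $z_j$ in Lemma 1 is therefore at most $-\gamma_2\sqrt d/16$. By (1), $\beta\ge S\gamma_2\sqrt d/16$, and so $v_n^2\ge\max\sigma_n^2-C_\ell/S$.

Put $f_+=f-f_0-f_1$ and $\gamma_+^2=\sum_{p\ge2}\gamma_p^2$, and define the explained variance

$$q_n(x)=\gamma_+^2-\operatorname{Var}(f_+(x)\mid D_n,f_0,f_1).$$

The corresponding covariance operator on $L^2(\mathcal X)$ has rank at most $n$ and is dominated by that of $f_+$. The latter has Hilbert–Schmidt norm at most $(\mathbb E\langle x,x'\rangle^4)^{1/2}\le\sqrt3/d$, for independent uniform $x,x'$. The average of $q_n$ over $\mathcal X$ is thus at most $\sqrt{3n}/d=o(1)$. Since $\sigma_n^2\ge\gamma_+^2-q_n$, we conclude that

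$$v_n^2\ge\gamma_+^2-C_\ell/S\qquad(n\in\mathcal I).\tag{6}$$

*Step 3: the linear part.* Apply Lemma 2 with $J=(f_0,G_1,f_2(z))$. We have $\operatorname{Var}(f(x)\mid J)=\gamma_+^2-\gamma_2^2\langle x,z\rangle^4$, and $d\log(1+T/d)=o(T)$. By (6), $\sum_{n\in\mathcal I}\langle x_{n+1},z\rangle^4\le C_\ell T/S$ for all $z\in\mathcal X$. Taking $z=G_1/|G_1|$ gives

$$\sum_{n\in\mathcal I}|f_1(x_{n+1})|\le C_\ell S^{-1/4}T\sqrt d.$$

*Step 4: the nonlinear part.* Lemma 2 with $J=(f_0,G_1)$, together with (6), gives $\sum_{n\in\mathcal I}q_n(x_{n+1})\le C_\ell T/S$.

Let $\mu_n'=\mathbb E[f_+\mid D_n,f_0,f_1]$. For fixed $x$, this is a martingale starting at zero, with conditionally Gaussian increments and predictable variation $q_n(x)$. Hence $\mathbb E\exp(\pm a\mu_n'(x)-a^2q_n(x)/2)=1$ for every $a>0$. On a $\rho$-net $\mathcal N$ of at most $(3/\rho)^d$ points, this implies

$$\mathbb E\max_{x\in\mathcal N}\big(|\mu_n'(x)|-aq_n(x)/2\big)_+\le a^{-1}d\log(4/\rho).$$

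The function $\sqrt{q_n}$ is 1-Lipschitz. By Lemma 4, the expected Lipschitz constant of $\mu_n'$ is at most $C_\ell\sqrt d$. Taking $\rho=S^{-1/2}$ and $a=\sqrt{Sd}$, we obtain

$$\mathbb E\sum_{n\in\mathcal I}|\mu_n'(x_{n+1})|\le C_\ell S^{-1/2}(\log S)\,T\sqrt d.$$

Finally, $\mathbb E|f_+(x_{n+1})-\mu_n'(x_{n+1})|\le1$ and $\mathbb E|f_0|\le\ell$. Letting $d\to\infty$ and then $S\to\infty$ proves the first claim. The second follows by a diagonal argument. $\square$

## 4 Convergence of EI

Throughout this section, $\ell\ge\ell_0$ and $T=\lfloor\lambda d\rfloor$ for a fixed $\lambda\ge2$.

### 4.1 Progress of the Posterior Mean

Define the normalized error and gradient uncertainty at $\hat x_n$ by

$$\varepsilon_n=\frac{f^*-\mu_n^*}{\sqrt d},\qquad e_n=\frac1d\operatorname{tr}\operatorname{Cov}\big(\nabla f(\hat x_n)\mid D_n\big).$$

The posterior update is $\mu_{n+1}=\mu_n+Z_n\chi_n$ and $k_{n+1}=k_n-\chi_n\otimes\chi_n$. Here the $Z_n$ are independent standard normal innovations, and

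$$\psi_n=\frac{k_n(\cdot,x_{n+1})}{v_n},\qquad\chi_n=\frac{v_n}{\sqrt{v_n^2+\vartheta^2}}\,\psi_n.$$

For any linear functional $L$, Cauchy–Schwarz gives $|L\psi_n|\le\operatorname{sd}(Lf)$. Thus $\psi_n$ has norm at most one in the reproducing kernel Hilbert space $\mathcal H$ of $f$. In particular, $\psi_n$ and $\chi_n$ are 1-Lipschitz and obey the Taylor bound in (2).

**Lemma 10.** *For any algorithm following the initial design, w.h.p., for all $n_0\le n\le n'\le T$:*

*(a) $\mu_n^*\ge c\sqrt d$, and $c\sqrt d\,|x-\hat x_n|^2\le\mu_n^*-\mu_n(x)\le2\sqrt d\,|x-\hat x_n|^2$ on $\mathcal X$.*

*(b) $cd/n\le e_n\le1$ and $ce_n\le\varepsilon_n\le Ce_n$.*

*(c) $\sum_{n_0\le j<T}\chi_j(\hat x_j)^2=o(d)$.*

*(d) $\displaystyle\varepsilon_n-\varepsilon_{n'}\ge\frac1{5d}\sum_{n\le j<n'}|\nabla\chi_j(\hat x_j)|^2-o(1)$.*

*Proof.* (a) We have $|\mu_n''+\mu_n|\le\mathbb E_nW$. By the concentration of $W$ and Doob's inequality, w.h.p. $\mathbb E_nW\le C\sqrt d/\ell$ for all $n$.

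Let $\mathbf X$ have the initial inputs as rows, so that $\|\mathbf X\|^2\le5$ w.h.p. Let $\mathbf P$ be the projection orthogonal to $\mathbf 1$. Entrywise powers of the correlation matrix $\mathbf X\mathbf X^\top$ also have norm at most 5. Given $\mathbf X$, the initial observations therefore satisfy $\operatorname{Cov}(\mathbf P\mathbf y)\preceq(5+\vartheta^2)\mathbf I$. Moreover $\operatorname{Cov}(\mathbf P\mathbf y,G)=a\mathbf P\mathbf X$, where $a=\int we^{-w/(2\ell^2)}\pi(dw)\ge\frac12$.

Thus, given $\mathbf X$, the vector $\mathbb E_{n_0}G$ is centered Gaussian. Its covariance is at most $\mathbf I$ and has trace at least $a^2\|\mathbf P\mathbf X\|_F^2/(5+\vartheta^2)\ge cd$. Hence w.h.p.

$$\mu_{n_0}^*\ge|\mathbb E_{n_0}G|-\mathbb E_{n_0}W\ge c\sqrt d.$$

Lemma 5(b) gives $\mu_n^*\ge\mu_{n_0}^*-2\log d$. Lemma 3 now yields (a), and also

$$|\nabla\mu_n(x)|^2\le5\sqrt d\,(\mu_n^*-\mu_n(x)).\tag{7}$$

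(b) Fix $z$ and condition on the part of $f$ independent of $\nabla f(z)$. This leaves a linear model for $\nabla f(z)$ whose features have norm at most 2, by (2). The posterior trace is therefore at least $(d-1)/(1+4n/(\vartheta^2(d-1)))$. It is also at most the prior trace $d-1$.

Given $D_n$, the vector $\nabla f(\hat x_n)$ is centered Gaussian with covariance at most $\mathbf I$. So w.h.p. its squared norm is $de_n+o(d)$. Apply the two gradient bounds of Lemma 3 to $f$ at $\hat x_n$, where $f(\hat x_n)=\mu_n^*+O(\log d)$. The resulting $o(1)$ errors can be absorbed because $e_n\ge c/\lambda$.

(c) Split time into blocks of $\lceil d^{1/4}\rceil$ steps. W.h.p. every $|Z_j|\le\log d$, so $\mu_j$ changes by $o(\sqrt d)$ within a block. By (a), $\hat x_j$ stays within $o(1)$ of its first position $z$ in the block. Since $\sum_j\chi_j(z)^2\le\sigma_{n_0}^2(z)\le4$, the block contributes at most $8+o(d^{1/4})$.

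(d) Apply (7) to $\mu_{j+1}$ at $\hat x_j$. Since $\nabla\mu_j(\hat x_j)=0$,

$$\mu_{j+1}^*-\mu_j^*\ge Z_j\chi_j(\hat x_j)+\frac{Z_j^2\,|\nabla\chi_j(\hat x_j)|^2}{5\sqrt d}.$$

The terms in (c) are bounded by $\ell^2$, so (c) also holds in expectation. By Doob's inequality, the partial sums of $Z_j\chi_j(\hat x_j)$ are w.h.p. all $o(\sqrt d)$. Likewise, those of $(Z_j^2-1)|\nabla\chi_j(\hat x_j)|^2$ are all $o(d)$. Summing over $j$ proves (d). $\square$

We next describe one step of EI. We allow $m_n\in\{\mu_n,\tilde\mu_n\}$ and any data-dependent scale $s_n>0$. Put

$$b_n=\frac{s_n}{\sqrt d},\qquad\delta_n=\frac{\mu_n^*-\mu_n(x_{n+1})}{\sqrt d},\qquad\kappa_n(b)=b\sqrt{\log\frac{2n}{bd}}.$$

**Lemma 11.** *Fix $b_0\in(0,1]$. W.h.p. the following hold for EI and $n_0\le n<T$.*

*(a) If $\max(b_n,b_0)\le b\le1$, then $\delta_n\le C\kappa_n(b)v_n+o(1)$.*

*(b) Apart from $o(d)$ exceptional steps, if $b_0\le b_n\le1$ and $\kappa=\kappa_n(b_n)\le c$, then*

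$$\delta_n\le C\kappa^2,\qquad|\nabla\chi_n(\hat x_n)|^2\ge c\,b_n^3e_n^3/\kappa.$$

*Proof.* (a) Choose a unit tangent vector $u$ at $\hat x_n$ such that $\langle\nabla f(\hat x_n),u\rangle$ has posterior variance at least $e_n$. Put $\theta=b\sqrt{e_n}$ and $x^\pm=\hat x_n\cos\theta\pm u\sin\theta$. Applying (2) to $f(x^+)-f(x^-)$ gives

$$\sigma_n(x^+)+\sigma_n(x^-)\ge2\sqrt{e_n}\sin\theta-C\theta^2/\ell\ge be_n.$$

So one of the two points has $\sigma_n\ge be_n/2$. Lemma 5 gives $y_n^+\le\mu_n^*+2\log d$. With Lemma 10(a), both points satisfy $m_n-y_n^+\ge-3b^2e_n\sqrt d$.

Put $z=(m_n(x_{n+1})-y_n^+)/(s_nv_n)$. Comparing acquisition values, we get

$$v_n\tau(z)\ge\tfrac12be_n\,\tau(-6b/b_n).\tag{8}$$

Since $v_n\le2$ and $e_n\ge cd/n$, (1) gives $b_n(1+z_-)\le C\kappa_n(b)$. The coefficient in Lemma 1 is therefore at most $C\kappa_n(b)\sqrt d$. Comparing $x_{n+1}$ with $\hat x_n$ proves (a).

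(b) Whenever $\mu_n(x_{n+1})>y_n^++d^{1/4}$, the incumbent rises by at least $d^{1/4}/2$. This happens $O(d^{1/4})$ times. Together with Lemma 10(c), it follows that all but $o(d)$ steps satisfy

$$m_n(x_{n+1})\le y_n^++o(\sqrt d),\qquad\chi_n(\hat x_n)=o(1).$$

At such a step, $v_n\tau(z)\le v_n(1+z_+)\le v_n+o(1)$. So (8) with $b=b_n$ gives $v_n\ge cb_ne_n$. This is bounded away from zero as $d\to\infty$, which gives $\psi_n(\hat x_n)=o(1)$ and lets us absorb the $o(1)$ terms.

Let $\rho=|x_{n+1}-\hat x_n|$. By (a) and Lemma 10(a), $c\rho^2\le\delta_n\le C\kappa v_n$. Also $v_n=\psi_n(x_{n+1})\le2\rho$, because $\psi_n$ is 1-Lipschitz. Hence $\rho\le C\kappa$ and $\delta_n\le C\kappa^2$.

The radial component of $x_{n+1}-\hat x_n$ has length $\rho^2/2$. Taylor's formula therefore gives

$$v_n\le o(1)+\rho\,|\nabla\psi_n(\hat x_n)|+C\rho^2.$$

For $\kappa\le c$, the last term is at most $v_n/4$. Thus $|\nabla\psi_n(\hat x_n)|^2\ge v_n^2/(4\rho^2)\ge cv_n/\kappa$. Multiplying by $v_n^2/(v_n^2+\vartheta^2)$ and using $v_n\ge cb_ne_n$ completes the proof. $\square$

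### 4.2 EI with the True Magnitude

**Theorem 12.** *Let $\ell\ge\ell_0$ and $T=\lfloor\lambda d\rfloor$. Run EI with any scales for which $\max_{n_0\le n<T}s_n/\sqrt d\to0$ in probability, such as the true scale $s_n=1$. Then w.h.p.*

$$\max_{n\le T}f(x_n)\le\mu_{n_0}^*+o(f^*)\le(1-c)f^*.$$

*In particular, $\liminf_{d\to\infty}\bar R_T\ge c$. The constant $c>0$ does not depend on $\lambda$.*

*Proof.* Use Lemma 11(a) with $b=b_0$, and let $b_0$ tend to zero slowly. This gives $\delta_n=o(1)$, so $|x_{n+1}-\hat x_n|=o(1)$ by Lemma 10(a). Hence

$$\frac{v_n^2}{\sqrt{v_n^2+\vartheta^2}}=\chi_n(x_{n+1})\le|\chi_n(\hat x_n)|+o(1).$$

Lemma 10(c) and the bound $v_n\le\ell$ now give $\mathbb E\sum_{n_0\le n<T}v_n^2=o(d)$. Since $\|\chi_n\|_{\mathcal H}\le v_n/\vartheta$, orthogonality of martingale increments yields $\mathbb E\|\mu_T-\mu_{n_0}\|_{\mathcal H}^2=o(d)$.

Thus $\mu_T^*=\mu_{n_0}^*+o(\sqrt d)$ w.h.p. Every evaluated point has $f(x_n)\le\mu_T^*+\log d$ by Lemma 5(b), and $\varepsilon_{n_0}\ge c$ by Lemma 10(b). $\square$

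To leading order, EI gains nothing over the best guess available from its initial design. Estimating the scale by maximum likelihood does not help. For the covariance model $s^2(\mathbf K+\eta^2\mathbf I)$, that estimate is $s_n^2=n^{-1}\sum_{j<n}Z_j^2$. It tends to one, so Theorem 12 applies.

### 4.3 EI with Standardized Outputs

We now show that standardization removes this failure. The initial design provides a first supply of sample variance. After that, progress increases the variance, and the variance in turn speeds up progress.

**Theorem 13.** *Let $\ell\ge\ell_0$ and $T=\lfloor\lambda d\rfloor$. EI with standardized outputs satisfies*

$$\limsup_{d\to\infty}\bar R_T\le C\ell\,\lambda^{-1/10}.$$

*W.h.p. its best evaluated point has value at least $(1-C\ell\lambda^{-1/10})f^*$. Moreover, w.h.p. $s_n\ge cd/(\ell\sqrt n)$ for $2d\le n\le T$, whereas the true scale is one.*

*Proof.* We work on the events of Lemmas 4, 5, 10 and 11. Define

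$$V_n=\frac1{d^2}\sum_{i\le n}(y_i-\bar y_n)^2,\qquad B_n=\sqrt{V_nd/n},\qquad\Lambda_n=\log(\ell n/d).$$

The sequence $V_n$ is nondecreasing, $B_n\le2$, and $b_n=B_n/\ell$. By Lemma 5(b),

$$(f^*-y_{j+1})/\sqrt d=\varepsilon_j+\delta_j+o(1)\qquad(j\ge n_0).\tag{9}$$

*Step 1: the initial supply of variance.* For $n_0\le n<2d$, Lemma 11(a) with $b=2/\ell$ gives $\delta_n\le C\sqrt{\log\ell}/\ell$. By Lemma 10(a), $y_{n+1}\ge c\sqrt d$ at all these steps. The first $n_0$ observations are at most $\log d$. Hence

$$V_n\ge c\qquad(n\ge2d).$$

This proves the claim about $s_n$. For $n\ge2d$, it also allows us to apply Lemma 11(b) with $b_0=c/(\ell\sqrt\lambda)$, and it shows that $\kappa_n(b_n)\le C\ell^{-1}B_n\sqrt{\Lambda_n}$.

Let $N$ be the first $n\in[2d,T]$ with $B_n\Lambda_n>\sqrt\ell$, or $N=T$ if there is none. For $2d\le j<N$ we have $\kappa_j(b_j)\le C\ell^{-1/2}$. By Lemma 11(b), all but $o(d)$ of these steps satisfy

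$$\delta_j\le C\ell^{-2}B_j^2\Lambda_j\le B_j/2,\qquad|\nabla\chi_j(\hat x_j)|^2\ge\frac{cB_j^2e_j^3}{\ell^2\sqrt{\Lambda_j}}.\tag{10}$$

*Step 2: variance produces progress.* Take $n\ge2d$ with $8n\le N$. Write $t=n/d$, $\epsilon=\varepsilon_{8n}$ and $\Lambda=\Lambda_{8n}$. By Lemma 10(b) and (d), $\epsilon\ge c/\lambda$, and $e_j\ge c\epsilon$ for $n_0\le j\le8n$.

Let $i\in\{n,4n\}$. For $i\le j<2i$ we have $B_j^2\ge V_id/(2i)$. Summing (10) and using Lemma 10(d) gives

$$\varepsilon_i-\varepsilon_{2i}\ge\frac{cV_i\,\epsilon^3}{\ell^2\sqrt\Lambda}.\tag{11}$$

*Step 3: progress produces variance.* The mean of $y_1,\dots,y_n$ is at most $\mu_n^*+2\log d$. For $2n\le j<4n$ we have $B_j\le\sqrt2B_{4n}$. By (9) and (10), the mean of $y_{2n+1},\dots,y_{4n}$ is therefore at least $\mu_{2n}^*-\sqrt d\,(B_{4n}+o(1))$.

Each group contains at least a quarter of the first $4n$ observations. Each group mean is thus within $2\sqrt dB_{4n}$ of $\bar y_{4n}$. It follows that $\varepsilon_n-\varepsilon_{2n}\le5B_{4n}+o(1)$.

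Using (11) with $i=n$ and $V_n\ge c$, we obtain $V_{4n}\ge ct\epsilon^6/(\ell^4\Lambda)$. Using (11) again with $i=4n$ gives

$$2\ge\varepsilon_{4n}-\varepsilon_{8n}\ge\frac{ct\,\epsilon^9}{\ell^6\Lambda^{3/2}}.$$

Thus $\epsilon\le C\ell^{2/3}\Lambda^{1/6}t^{-1/9}\le C\ell t^{-1/10}$. The sequence $\varepsilon_j$ is at most 2 and is nonincreasing up to $o(1)$. Consequently

$$\varepsilon_j\le C\ell\,(j/d)^{-1/10}\qquad(2d\le j\le N).\tag{12}$$

*Step 4: the variance does not run away.* We have $V_n\le d^{-2}\sum_{i\le n}(f^*-y_i)^2$. For $2d\le n\le N$, equations (9), (10) and (12) therefore give

$$V_n\le C_1\ell^2(n/d)^{4/5}+\frac12\sum_{2d\le j<n}\frac{V_j}j,$$

where $C_1$ depends only on $\pi$ and $\vartheta$. Since $\sum_{j<n}j^{-1/5}\le\frac54n^{4/5}$, induction on $n$ yields $V_n\le3C_1\ell^2(n/d)^{4/5}$. That is, $B_n\le C\ell(n/d)^{-1/10}$. For $\ell\ge\ell_0$ it follows that

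$$B_n\Lambda_n\le\sup_{t\ge2}\,\min(2,C\ell t^{-1/10})\log(\ell t)\le C\log\ell<\sqrt\ell.$$

Hence $N=T$.

All but $o(d)$ steps $j\in[2d,T)$ now satisfy $f^*-f(x_{j+1})\le C\ell(j/d)^{-1/10}\sqrt d$. Every other step has regret at most $4\sqrt d$. So w.h.p. the average regret is at most $C\ell\lambda^{-1/10}\sqrt d$, which also bounds the regret of the best evaluated point. The bound in expectation follows because $\mathbb E\sup|f|^2=O(d)$. $\square$

## 5 Conclusion

For long length scales on a high-dimensional sphere, the idea behind E³I is right. Raising the incumbent to the posterior maxima turns a method that stalls at linear budgets into one with nearly optimal regret. Standardization, however, does not recover the kernel magnitude. Under EI it inflates the magnitude by order $\sqrt d$, and this error is what lets EI succeed with a linear budget. Combined with E³I, standardization removes any leading-order advantage in cumulative regret over random search for $d\ll T\ll d^2$, at every length scale.

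These results have limits. They are asymptotic in $d$, so they do not contradict the low-dimensional experiments of [1]. Theorem 9 concerns the average value of the evaluations and does not bound the best one. The other theorems assume $\ell\ge\ell_0$, where the objective has one dominant peak, and we have not computed $\ell_0$. We do not claim that the exponent $1/10$ is sharp. The cube, shorter length scales, and length scales or nuggets fitted from the data are not covered by our positive results.

## Appendix A: Proof of Theorem 8

We use the argument of the van Trees inequality [5] on the rotation group. Fix $n<T$, and let $A$ range over the matrices $E_{ij}-E_{ji}$ with $i<j$. These satisfy

$$\sum_AA^2=-(d-1)\mathbf I,\qquad\sum_A\langle a,Ab\rangle^2=|a|^2|b|^2-\langle a,b\rangle^2.$$

The function $f\circ e^{-sA}$ has the same law as $f$, and its almost surely unique maximizer is $e^{sA}x^*$. If we run the algorithm on this function, the expectation of $\langle x_{n+1},Ae^{sA}x^*\rangle$ does not depend on $s$. Differentiating the Gaussian likelihood at $s=0$ gives

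$$-\mathbb E\langle x_{n+1},A^2x^*\rangle=\mathbb E\big[\langle x_{n+1},Ax^*\rangle S_A\big],\qquad S_A=-\vartheta^{-2}\sum_{i\le n}\xi_i\langle\nabla f(x_i),Ax_i\rangle.$$

Differentiation under the prior is justified because, given $f$, the derivative is bounded by the integrable quantity $1+\sqrt n\sup|\nabla f|/\vartheta$.

Put $\Delta_n=\mathbb E|x_{n+1}-x^*|^2$. Summing over $A$ and applying Cauchy–Schwarz gives

$$(d-1)\Big(1-\frac{\Delta_n}2\Big)\le\frac{\sqrt{\Delta_n}}\vartheta\Big(\sum_{i\le n}\mathbb E|\nabla f(x_i)|^2\Big)^{1/2}.$$

For $T\le e^{c_\ell d}$, (3) bounds the last sum by $3\sqrt d\,(R_T+1)$. Thus $\Delta_n\ge c\min\{1,d^{3/2}/(R_T+1)\}$. Also by (3), $R_T+1\ge\frac14\sqrt d\sum_{n<T}\Delta_n$. Combining the two bounds gives

$$R_T+1\ge c\min\{T\sqrt d,\;d\sqrt T\}.$$

Since $\mathbb Ef^*\le\sqrt d$, the theorem follows for large $d$. $\square$
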